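# The Price of Continuity in Centroid-Based Data Similarity Estimation for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative federated learning (FedL) needs to know which devices hold similar data. Wang et al. estimate this by having each device report $C$ cluster centroids, which the server then matches. Because K-means is discontinuous, the estimate can declare two nearly identical datasets to be very different. We determine, up to one logarithmic factor, the cost of removing this defect. We allow any deterministic rule that summarizes a dataset by $C$ unweighted points, and any method of comparing two summaries. The error is measured against the earth mover's distance, in units of the datasets' optimal balanced $C$-median costs. A discontinuous rule achieves error factor $1$. We prove that every continuous rule has error factor $\Omega(C)$ when the features have dimension at least two and datasets have $mC$ points with $m\ge\max\{C,32\}$. We also show that a continuous rule with factor $O(C\log C)$ exists in every dimension. Finally, let $C$ be prime and the dimension be three. Then every continuous rule that reproduces perfectly clustered data places all of its centroids at the center of the unit sphere, for some dataset with at most a $1/m$ fraction of its points off that sphere.

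## I. Introduction

Edge devices often collect overlapping data. A FedL server that can detect the overlap can avoid training on redundant devices, and can direct device-to-device (D2D) offloading to the links where it adds the most. The server cannot inspect the datasets, so it must work from short summaries.

Wang, Morabito, Hosseinalipour, Chiang and Brinton [1] use centroids for this purpose. Each device runs K-means and uploads the cluster centers. The server pairs the centers of two devices and takes the average distance between partners as their dissimilarity $\lambda$. This number determines how much offloaded data counts as useful, and it is an input to the device sampler.

A basic requirement on such an estimate is that it recognize near-duplicates: $\lambda$ should tend to zero as one dataset approaches the other. K-means fails this requirement, since a small change in the data can make its centroids jump. One might hope to repair it through soft assignments, regularization, or a learned summary. We show that every such repair loses a factor linear in the number of centroids, and that this bound is nearly attained.

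### A. Related Work

**Similarity from summaries.** Comparing cluster summaries by transportation cost goes back at least to Rubner et al. [2]. Beugnot et al. [3] bound the error of approximating transport distances through quantization. Such bounds do not require the summary to depend continuously on the data.

**Stability of clustering.** Durocher [4] studied facility location for moving points, and showed that the ordinary, unbalanced 2-median has no approximation of bounded velocity. Dym et al. [5] proved that point sets in two or more dimensions have no continuous canonical ordering.

The closest work concerns Lipschitz retractions of finite sets onto smaller finite sets, developed by Kovalev [6], [7]. Akofor and Kovalev [8] proved that the Lipschitz constants must grow with the number of points. Their metric is the Hausdorff distance, in which one misplaced point already gives a large error. The estimate of [1] is an average, in which one misplaced centroid has weight only $1/C$. Our lower bounds must therefore displace many centroids at once. To our knowledge, neither a growing lower bound nor a near-linear upper bound was known for continuous rules in this metric.

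**Techniques.** We use the correspondence between roots and coefficients of polynomials, which Smale [9] applied to lower bounds for algorithms. The idea of extracting geometric information about families of cycles from Steenrod operations is taken from Guth [10]. Our upper bound uses the ball-growing method of [11]–[13] and the cone comparison behind the monotonicity formula for minimal surfaces.

### B. Motivating Toy Example

Let $C=2$. One device holds the four points $(\pm(1+\epsilon),\pm1)$, and another holds $(\pm1,\pm(1+\epsilon))$. The datasets are at distance $\sqrt2\,\epsilon$. Their K-means centroids are $(\pm(1+\epsilon),0)$ and $(0,\pm(1+\epsilon))$, so $\lambda>\sqrt2$ for every $\epsilon>0$. The server would spend energy offloading data that the recipient essentially has already.

A continuous rule can avoid the jump by drawing both centroids to the origin as the rectangle becomes a square. For $C=2$ this costs a constant factor. For large $C$, one would expect to resolve each ambiguity by merging a few nearby centroids. We show instead that some dataset forces a collapse of all the centroids, even though it can be clustered almost perfectly.

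### C. Outline and Summary of Contributions

- We formulate the design of a centroid-based estimator as an optimization over all continuous summaries and all comparison methods (Sec. II).
- For datasets of $mC$ points with $m\ge32$, in dimension at least two, we prove that the error factor is at least $\min\{C,m\}/320$ (Sec. III-B).
- In dimension at least three, we show that a continuous rule that reproduces perfectly clustered data has error at least $1/2-1/m$ on some dataset in the unit ball, however large $C$ is (Sec. III-C).
- We prove that a continuous rule with error factor at most $250\,C\ln(16C)$ exists in every dimension (Sec. IV). We do not claim that it is efficiently computable.

## II. System and Optimization Model

### A. Edge Device Model

Let $X_k$ be the set of multisets of $k$ points in $\mathbb R^M$, viewed as uniform probability measures. We write $W$ for the earth mover's (1-Wasserstein) distance. On $X_k$ it is

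$$W(\{x_i\},\{y_i\})=\min_{\pi}\frac1k\sum_{i=1}^k|x_i-y_{\pi(i)}|,$$

where $\pi$ ranges over permutations. Each $X_k$ is contractible, and its closed bounded sets are compact.

Fix $C\ge2$ and $n=mC$. Each device holds a dataset $\mathcal D\in X_n$. Repeating every point $m$ times embeds $X_C$ isometrically in $X_n$, and we call these datasets *perfectly clustered*. The *residual* of $\mathcal D$ is

$$e(\mathcal D)=\min_{A\in X_C}W(\mathcal D,A).$$

It is the least error with which $C$ unweighted points can represent $\mathcal D$. Equivalently, it is the optimal $C$-median cost with clusters of equal size. A minimizer $A$ is called *optimal for* $\mathcal D$.

### B. Data Similarity Model

An *estimator* consists of a summary rule $Q:X_n\to X_C$ and an arbitrary comparison function $\Lambda:X_C\times X_C\to\mathbb R$. It reports

$$\lambda(\mathcal D,\mathcal D')=\Lambda(Q\mathcal D,Q\mathcal D').$$

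In [1], $Q$ is K-means and $\Lambda$ is the average length of a heuristic one-to-one matching.

The estimator is *stable* if $Q$ is continuous. When $\Lambda$ comes from a one-to-one matching, we have $\Lambda\ge W$. Stability is then necessary for $\lambda(\mathcal D,\mathcal D')$ to vanish as $\mathcal D'\to\mathcal D$.

### C. Estimator Optimization

The *error factor* of an estimator is the least $\rho$ such that

$$|\lambda(\mathcal D,\mathcal D')-W(\mathcal D,\mathcal D')|\le\rho\,\big(e(\mathcal D)+e(\mathcal D')\big)\quad\text{for all }\mathcal D,\mathcal D'. \tag{1}$$

It is infinite if no such $\rho$ exists. Our problem is to minimize $\rho$ over stable estimators.

By the triangle inequality, (1) holds with $\Lambda=W$ whenever

$$W(\mathcal D,Q\mathcal D)\le\rho\,e(\mathcal D)\quad\text{for all }\mathcal D. \tag{2}$$

Without stability, returning an optimal $A$ gives $\rho\le1$. When $M=1$, stability is free: sorting the data into $C$ equal blocks and returning their lower medians is both optimal and continuous.

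**Solution overview:** We first reduce a general estimator to a rule satisfying (2). We then deform a topologically nontrivial family of perfectly clustered datasets to a single dataset, keeping the residual small throughout. A continuous rule must collapse somewhere along this deformation. For the upper bound, we show that all optimal summaries of a dataset agree once certain small regions are collapsed.

## III. Lower Bounds for Stable Estimators

### A. Definitions and Preliminaries

**Definition 1** (Exact rule). A rule $R:X_n\to X_C$ is *exact* if $RA=A$ for every $A\in X_C$.

Globally optimal K-means is exact, as is any rule with a finite approximation ratio for K-means or K-medians. The next result removes the comparison function from the problem.

**Proposition 1** (Reduction to exact rules). *Let $M\ge2$, and let $(Q,\Lambda)$ be stable with finite error factor $\rho$. Then there is a continuous exact rule $R$ such that $Q\mathcal D=Q(R\mathcal D)$ and $W(\mathcal D,R\mathcal D)\le\rho\,e(\mathcal D)$ for all $\mathcal D$.*

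*Proof.* See Appendix A. ∎

Both lower bounds use the following deformation. Write $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$.

**Definition 2** (Sweep). Fix destinations $b_1,\dots,b_m$, a scale $\gamma\in[0,1]$, and a continuous progress function $\varphi$ with values in $[0,1]$. The *sweep* of $A\in X_C$ is the dataset that replaces each $a\in A$ by the $m$ copies

$$(1-\theta_j)\gamma a+\theta_jb_j,\qquad\theta_j=\operatorname{clip}\big(m\varphi(a)-j+1\big),\qquad j=1,\dots,m. \tag{3}$$

Copy $j$ is *waiting* if $\theta_j=0$, has *arrived* if $\theta_j=1$, and is otherwise *in transit*.

At most one copy of each point is in transit. We choose $\varphi$ so that the partly transferred points lie near a short curve. The following standard rounding argument then keeps the residual small.

**Lemma 1** (Rounding along a curve). *Suppose that $\mathcal D$ is within distance $\epsilon$ of a dataset made up of groups of $m$ coincident points, together with points on a curve of length $\ell$. Then $e(\mathcal D)\le\epsilon+\ell/(2C)$.*

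*Proof.* The number of ungrouped points is a multiple of $m$. Order them along the curve and split them into consecutive blocks of $m$. Move each block to the midpoint of the arc that it spans. These arcs have total length at most $\ell$, so the cost is at most $m\ell/(2n)$. ∎

### B. Lower Bound on the Error Factor

**Theorem 1** (Linear lower bound). *Let $M\ge2$ and $m\ge32$. For every continuous exact rule $R$, there is a dataset $\mathcal D$ with*

$$e(\mathcal D)\le\frac{16}{\min\{C,m\}},\qquad W(\mathcal D,R\mathcal D)\ge\frac1{20}.$$

*Consequently, every stable estimator has error factor at least $\min\{C,m\}/320$.*

*Proof.* See Appendix B. ∎

By Proposition 1, the datasets $\mathcal D$ and $R\mathcal D$ have identical summaries. No processing at the server can separate them. There is also a consequence for overestimation, which holds without assuming continuity.

**Corollary 1** (Inflation of distances). *Let $M\ge2$ and $m\ge32$. Let $Q$ be any exact rule, and let $\Lambda$ be the average length of any one-to-one matching. Then*

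$$\sup_{\mathcal D\ne\mathcal D'}\frac{\lambda(\mathcal D,\mathcal D')}{W(\mathcal D,\mathcal D')}\ge\frac{\min\{C,m\}}{320}-1.$$

*Proof.* If the supremum is a finite number $K$, then $Q$ is $K$-Lipschitz. For $A$ optimal for $\mathcal D$,

$$W(\mathcal D,Q\mathcal D)\le W(\mathcal D,A)+W(QA,Q\mathcal D)\le(1+K)\,e(\mathcal D).$$

Now apply Theorem 1. ∎

### C. Collapse with Bounded Features

The datasets used for Theorem 1 may contain distant outliers. In three dimensions, a collapse is forced even when all features lie in the unit ball.

**Theorem 2** (Collapse on the sphere). *Let $M\ge3$, let $p\le C$ be prime, and let $R$ be continuous and exact. There is a dataset $\mathcal D$ in the unit ball of $\mathbb R^3\subseteq\mathbb R^M$ such that:*

1. *at most $C$ of its $n$ points lie off the unit sphere;*
2. *$e(\mathcal D)\le7/\min\{C,m\}$;*
3. *at least $p$ points of $R\mathcal D$ project orthogonally to the origin of $\mathbb R^3$.*

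*In particular, $W(\mathcal D,R\mathcal D)\ge p/C-1/m$.*

*Proof.* See Appendix C. ∎

Bertrand's postulate provides $p>C/2$, so the error is at least $1/2-1/m$ for every $C$. If $C$ is prime and $M=3$, all the centroids lie at the origin.

By comparison, every dataset in this ball has residual $O(C^{-1/3})$. This follows from Lemma 1, using a curve of length $O(C^{2/3})$ that passes within $O(C^{-1/3})$ of every point. Adding centroids therefore drives the worst-case error of optimal balanced clustering to zero, but not that of any continuous exact rule.

## IV. Developing a Stable Estimator

### A. Flows and Their Local Structure

In this section and its proofs, we multiply all measures by $C$, so that each centroid has unit mass. We write $[x]$ for a unit mass at $x$.

A *flow* from $A$ to $\mathcal D$ is a finite list of segments from $x_i$ to $y_i$, with weights $w_i>0$, whose *boundary* $\sum_iw_i([x_i]-[y_i])$ equals $A-\mathcal D$. We denote a flow by its weighted length measure $\sigma$, and its total length by $|\sigma|$. By Kantorovich duality, the least total length is $C\,W(A,\mathcal D)$. We call $(A,\sigma)$ an *optimal pair* for $\mathcal D$ if $|\sigma|=C\,e(\mathcal D)$. All balls $B(v,r)$ are closed.

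The first lemma shows that two summaries can differ only where their flows are dense.

**Lemma 2** (Matching within dense balls). *Let $\sigma_1,\sigma_2$ be flows from $A_1,A_2\in X_C$ to $\mathcal D$. There is a perfect matching of $A_1$ with $A_2$ in which each pair lies in a ball $B$ of some radius $r\ge0$ with $(\sigma_1+\sigma_2)(B)\ge r$.*

The second shows that an optimal flow can be dense only where every competing flow has substantial length nearby.

**Lemma 3** (Density comparison). *In the setting of Lemma 2, let $(A_2,\sigma_2)$ be an optimal pair, and let $|\sigma_1|,|\sigma_2|\le2\delta$. If $r>0$ and $(\sigma_1+\sigma_2)(B(v,r))\ge r/2$, then*

$$\int_r^{16\delta}\frac{\sigma_1(B(v,s))}{s^2}\,ds\ge\frac18.$$

*Proof of Lemmas 2 and 3.* See Appendix D. ∎

### B. Upper Bound on the Error Factor

Together, the lemmas let a single flow locate the disagreements among all optimal summaries. We collapse those regions to points. The resulting maps can be averaged as maps of $\mathbb R^M$, which allows us to combine the local constructions continuously.

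**Theorem 3** (Near-linear upper bound). *For all $M,m\ge1$ and $C\ge2$, there is a continuous rule $Q$ with*

$$W(\mathcal D,Q\mathcal D)\le250\,C\ln(16C)\,e(\mathcal D)\quad\text{for all }\mathcal D.$$

*With $\Lambda=W$, it gives a stable estimator with error factor at most $250\,C\ln(16C)$.*

*Proof.* See Appendix E. ∎

For $M\ge2$ and $m\ge\max\{C,32\}$, the optimal error factor $\rho^\star$ thus satisfies

$$\frac C{320}\le\rho^\star\le250\,C\ln(16C).$$

By (2), the same bounds hold for the best approximation ratio of a continuous rule for balanced $C$-median.

## V. Conclusion and Future Work

The centroid-based estimate of [1] can be made continuous, but in two or more dimensions, and for large datasets, its worst-case error factor then grows nearly linearly in $C$. No change to the server's comparison method avoids this loss. Our results concern the similarity estimate, and do not bound training accuracy on a particular benchmark.

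A logarithmic gap remains, and we have not proved a Lipschitz upper bound to match Corollary 1. Our lower bounds do not cover summaries that carry cluster sizes or extra centroids, randomized rules that are stable only in expectation, or inexact rules with a purely additive error guarantee. These are natural directions for improving the method.

## Appendix A: Proof of Proposition 1

For $A\in X_C$, (1) gives $\lambda(A,A)=0$. Hence

$$Q\mathcal D=QA\ \Longrightarrow\ \lambda(\mathcal D,A)=0\ \Longrightarrow\ W(\mathcal D,A)\le\rho\,e(\mathcal D). \tag{4}$$

In particular, the restriction $f=Q|_{X_C}$ is injective.

**The map $f$ is open.** Put $d=MC$. We use two classical facts [14]. A continuous injection between $d$-manifolds is open. A closed set of dimension at most $d-2$ in a connected $d$-manifold has connected dense complement.

Let $\Gamma\subset X_C$ be the closed set of multisets with a repeated point. It is a Lipschitz image of $\mathbb R^{d-M}$, so its dimension is at most $d-2$. Its complement is a dense $d$-manifold.

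Let $N$ be a closed ball about $A\in X_C$. Choose an open ball $V$ about $f(A)$ that misses the image of the bounding sphere of $N$. The manifold $V\setminus\Gamma$ is connected, because it is the image of an open convex set with finitely many subspaces of codimension $M\ge2$ removed. The compact set $f(N\cap\Gamma)$ is homeomorphic to $N\cap\Gamma$. Therefore

$$V'=V\setminus\big(\Gamma\cup f(N\cap\Gamma)\big)$$

is connected and dense in $V$.

The set $f(N)\cap V'$ is closed in $V'$. It is also open, since its points are images of interior points of $N$ outside $\Gamma$. It is nonempty, since otherwise $f$ would embed a small $d$-dimensional cube near $A$ into $\Gamma$. Thus $f(N)$ contains $V'$, and by compactness it contains $V$. This proves that $f$ is open.

**Construction of $R$.** The set $Y=Q^{-1}(f(X_C))$ is nonempty and open. To see that it is closed, let $\mathcal D_k\to\mathcal D$ with $Q\mathcal D_k=f(A_k)$. By (4), the $A_k$ are bounded. A subsequence converges to some $A$, and continuity gives $Q\mathcal D=f(A)$.

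Since $X_n$ is connected, $Y=X_n$. The rule $R=f^{-1}\circ Q$ is continuous and exact, and (4) gives the required bound. ∎

## Appendix B: Proof of Theorem 1

We use datasets in a coordinate plane, identified with $\mathbb C$. Projecting the output of $R$ onto this plane preserves continuity and exactness, and cannot increase $W(\mathcal D,R\mathcal D)$. We may therefore assume $M=2$.

**A noncontractible family.** Let $\Delta\subset X_C$ consist of the multisets whose points all coincide, and let

$$Z=\Big\{A\in X_C:\ \sum_{a\in A}a=0,\quad\frac1C\sum_{a\in A}|a|=1\Big\}.$$

The coefficients of $\prod_{a\in A}(z-a)=z^C+c_2z^{C-2}+\dots+c_C$ identify the multisets of mean zero homeomorphically with $\mathbb C^{C-1}$. Scaling $A$ by $t>0$ multiplies $c_j$ by $t^j$. Every nonzero orbit of this action meets $Z$ once and the unit sphere once. Hence $Z$ is homeomorphic to $S^{2C-3}$, and is not contractible.

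Centering and rescaling retracts $X_C\setminus\Delta$ onto $Z$. It follows that every homotopy in $X_C$ from the inclusion of $Z$ to a constant map meets $\Delta$.

**The deformation.** Use the sweep (3) with $b_j=(-1)^j$ and

$$\varphi_t(x)=\operatorname{clip}\big(C(t-|x|)\big).$$

Deform each $A\in Z$ in three stages:

1. Keep $\gamma=1$ and increase $t$ from $0$ to $3$.
2. Keep $t=3$ and decrease $\gamma$ to $0$. All copies now lie in $[-1,1]$.
3. Move each copy linearly to its destination $b_j$.

This is a homotopy in $X_n$ from the inclusion of $Z$ to a constant map. Composing it with $R$ shows that some dataset $\mathcal D$ in the deformation has $R\mathcal D\in\Delta$. It remains to prove two estimates for every dataset in the deformation.

**The residual is small.** In stages 1 and 2, consider a curve that traverses the circle $|x|=\gamma t$, continues along the real axis to $1$, and ends at $-1$. Its length is at most $6\pi+4$.

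Points with $\varphi_t=0$ give groups of $m$ coincident copies. All other waiting copies are within $1/C$ of the circle. Arrived copies lie on the curve. At most $C$ copies are in transit, each within distance $3$ of the origin, which is on the curve. Lemma 1 gives

$$e(\mathcal D)\le\frac1C+\frac3m+\frac{3\pi+2}{C}\le\frac{16}{\min\{C,m\}}.$$

In stage 3, the same lemma gives $e(\mathcal D)\le1/C$.

**The data remain spread out.** Let

$$s(\mathcal D)=\min_{w\in\mathbb C}\frac1n\sum_{x\in\mathcal D}|x-w|$$

be the distance from $\mathcal D$ to $\Delta$. For $A\in Z$ and any $w$, the average of $|a-w|$ is at least $|w|$ and at least $1-|w|$. Thus $s(A)\ge1/2$.

In stage 1, let $\alpha$ be the fraction of copies that have arrived. The arrived copies of each point, except at most one, form pairs $\{-1,1\}$. Each pair contributes at least $2$ to $\sum_x|x-w|$, so

$$s(\mathcal D)\ge\alpha-\frac1m.$$

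At most a fraction $\alpha+1/m$ of the copies have moved, each by at most $4$. Therefore

$$s(\mathcal D)\ge\frac12-4\alpha-\frac4m.$$

Adding four times the first inequality to the second gives $5s(\mathcal D)\ge1/2-8/m\ge1/4$.

At least half the points of $A$ have modulus at most $2$. All their copies have arrived by the end of stage 1, and they do not move again. In stages 2 and 3, the pairing argument therefore gives $s(\mathcal D)\ge1/2-1/m$.

Thus $s(\mathcal D)\ge1/20$ throughout. The dataset with $R\mathcal D\in\Delta$ satisfies both inequalities of the theorem. The bound on the error factor follows from Proposition 1. ∎

## Appendix C: Proof of Theorem 2

After projecting the output of $R$, we may assume $M=3$. Write $SP^k(Y)$ for the space of $k$-point multisets in $Y$. Adding copies of a base point embeds $SP^k(Y)$ in $SP^{k+1}(Y)$, and the union is $SP^\infty(Y)$.

Cohomology has coefficients in $\mathbb F_p$. We use the following standard facts, from [15, Secs. 4.K and 4.L] and [16, Ch. III].

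- **(F1)** $SP^p(S^2)\cong\mathbb{CP}^p$, whose cohomology ring is $\mathbb F_p[u]/(u^{p+1})$ with $\deg u=2$.
- **(F2)** By the Dold–Thom theorem, $SP^\infty(S^3)$ is a $K(\mathbb Z,3)$, and the inclusion of $S^3$ generates $\pi_3$. Hence some class $\iota\in H^3(SP^\infty(S^3))$ restricts nontrivially to $S^3$.
- **(F3)** There is a natural linear operation $P^1:H^k\to H^{k+2p-2}$ that commutes with suspension and satisfies $P^1u=u^p$ when $\deg u=2$. For $p=2$, it is $Sq^2$.
- **(F4)** If a finite group $G$ of order prime to $p$ acts simplicially on a finite complex $Y$, then $H^*(Y/G)\cong H^*(Y)^G$.

These facts imply

$$H^{2p+1}\big(SP^{p-1}(S^3)\big)=0. \tag{5}$$

For $p=2$, the space is $S^3$. For odd $p$, apply (F4) to $(S^3)^{p-1}$, whose cohomology is an exterior algebra on generators of degree $3$. A monomial with at least two generators is negated by transposing two of them. It therefore has coefficient zero in every invariant class. Invariants occur only in degrees $0$ and $3$, which proves (5).

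**The deformation.** Fix $b\in S^2$. Let $Z\cong\mathbb{CP}^p$ consist of the multisets with $p$ arbitrary points on $S^2$ and $C-p$ further copies of $b$. Use (3) with $\gamma=1$, all $b_j=b$, and

$$\varphi_t(x)=\operatorname{clip}\big(2C(t-\angle(x,b))\big),\qquad0\le t\le\pi+\frac1{2C}.$$

This deforms $Z$ to the dataset concentrated at $b$. Only copies in transit leave the sphere, which gives property 1.

Consider the curve consisting of the latitude circle at angle $\min\{t,\pi\}$ from $b$, followed by a segment to $b$. Its length is at most $2\pi+2$. Waiting copies with $\varphi_t>0$ are within $1/(2C)$ of it, and copies in transit are within $2$ of $b$. Lemma 1 gives

$$e(\mathcal D)\le\frac1{2C}+\frac2m+\frac{\pi+1}{C}\le\frac7{\min\{C,m\}},$$

which is property 2.

**The collapse.** Compose the deformation with $R$ and rescale time to obtain $F:Z\times[0,1]\to X_C$. By exactness, $F(\cdot,0)$ is the inclusion and $F(\cdot,1)$ consists of $C$ copies of $b$.

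Suppose that no value of $F$ has $p$ points at the origin. By compactness, there is $r\in(0,1)$ such that every value has at most $p-1$ points in $B(0,r)$. Collapse the complement of the interior of this ball to a base point, so that $\mathbb R^3$ maps onto $S^3$. Both ends of $F$ then map to the base point. We obtain a continuous map from the suspension of $Z$,

$$g:\Sigma Z\to SP^{p-1}(S^3).$$

We claim that $g^*\iota\ne0$. Let $S^2\subset Z$ be the subfamily with one free point $x$ and all other points at $b$. Since $X_C$ is contractible, the restriction of $F$ to $S^2\times[0,1]$ is homotopic, relative to both ends, to

$$(x,t)\mapsto\{(1-t)x+tb,\ b,\dots,b\}.$$

The moving point reaches the origin only at $(x,t)=(-b,1/2)$, where its derivative is nonsingular. After the collapse, this gives a map $\Sigma S^2\to S^3$ of degree $\pm1$. It is homotopic to $g|_{\Sigma S^2}$ inside $SP^C(S^3)$, so (F2) proves the claim.

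By (F1), $g^*\iota$ is a nonzero multiple of the suspension of $u$. By (F3), $P^1g^*\iota$ is then a nonzero multiple of the suspension of $u^p$, and so is nonzero. However, (5) gives $P^1g^*\iota=g^*P^1\iota=0$. This contradiction proves property 3.

Finally, the 1-Lipschitz function $\max\{0,1-|x|\}$ has mean at least $p/C$ on $R\mathcal D$ and at most $1/m$ on $\mathcal D$. Hence $W(\mathcal D,R\mathcal D)\ge p/C-1/m$. ∎

## Appendix D: Proofs of Lemmas 2 and 3

For a center $v$, write $\sigma_i(s)=\sigma_i(B(v,s))$. Let $N_i(s)$ be the weighted number of points at which the segments of flow $i$ cross the sphere of radius $s$. The function $\sigma_i(s)$ is absolutely continuous. Outside a finite set of radii,

$$\frac{d}{ds}\sigma_i(s)\ge N_i(s)\ge\big|(A_i-\mathcal D)(B(v,s))\big|. \tag{6}$$

The first inequality holds because distance from $v$ changes at most at unit speed along a segment. The second holds because any net surplus in the ball must cross its boundary. Put $\tau=\sigma_1+\sigma_2$.

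**Proof of Lemma 2.** Start with a ball of radius zero at each distinct point of $A_1\cup A_2$. Call a ball *balanced* if it contains equally many points of $A_1$ and $A_2$. Grow all unbalanced balls at unit speed. Whenever two balls intersect, replace them by a ball that contains both and whose radius is at most the sum of theirs. Repeat this until the balls are disjoint, and then resume growing.

An unbalanced ball has imbalance at least $1$. By (6), each annulus swept during growth therefore has $\tau$-measure at least its width. The swept open annuli are disjoint. The radius of each current ball is at most the total width of the annuli swept by it and its predecessors, all of which it contains. Thus $\tau(B)$ is always at least the radius of $B$.

There are finitely many mergers, and total growth is bounded by $|\sigma_1|+|\sigma_2|$. The process therefore ends with every ball balanced. Match the points within each final ball. ∎

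**Proof of Lemma 3.** Take a radius $s$ for which (6) holds and the sphere contains no atom, segment endpoint, or tangency. Put $B=B(v,s)$.

Suppose first that $N_1(s)+N_2(s)<1$. By (6), the integers $A_1(B)$ and $A_2(B)$ are equal. Hence $A_3=A_1|_B+A_2|_{B^c}$ belongs to $X_C$.

Combine the parts of flow 1 inside $B$ with the parts of flow 2 outside $B$. Their boundary is $A_3-\mathcal D+\beta$, where $\beta$ is supported on the sphere, has total mass zero, and has total variation at most $N_1(s)+N_2(s)$. Cancel $\beta$ using radial segments to or from $v$. This leaves no mass at $v$, and yields a flow from $A_3$ to $\mathcal D$. Optimality of $(A_2,\sigma_2)$ now gives

$$\sigma_2(s)\le\sigma_1(s)+s\big(N_1(s)+N_2(s)\big).$$

By (6), $\tau(s)\le2\sigma_1(s)+s\tau'(s)$. The density $q(s)=\tau(s)/s$ therefore satisfies

$$q'(s)\ge-\frac{2\sigma_1(s)}{s^2}. \tag{7}$$

If instead $N_1(s)+N_2(s)\ge1$, then $\tau'(s)\ge1$. In that case $q'(s)\ge0$ whenever $q(s)\le1$. Consequently, the derivative of $\min\{q,1\}$ obeys the lower bound in (7) almost everywhere.

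The total mass of $\tau$ is at most $4\delta$. Thus $r\le8\delta$ and $q(16\delta)\le1/4$, while $q(r)\ge1/2$. Integrating from $r$ to $16\delta$ proves the lemma. ∎

## Appendix E: Proof of Theorem 3

Put $L=\ln(16C)$.

**Local construction.** Fix $\mathcal D_0\notin X_C$ and an optimal pair $(A_0,\sigma_0)$ for it. Set

$$\delta=C\,e(\mathcal D_0),\qquad h=\delta/C,\qquad U=\{\mathcal D:\ C\,W(\mathcal D,\mathcal D_0)<h/16\}.$$

For $\mathcal D\in U$, we have $|C\,e(\mathcal D)-\delta|<\delta/16$.

Call a ball of radius $s\ge h$ *heavy* if its $\sigma_0$-measure is at least $s/(16L)$. Heavy balls have bounded radii. By the Vitali covering lemma, there is a disjoint family of heavy balls whose fivefold dilations cover all heavy balls. Its radii sum to at most $16L\delta$, so the family is finite. Define two sets:

- $K_0$ is the union of these fivefold dilations and the balls $B(a,2h)$ for $a\in A_0$.
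- $K$ is the union of the sevenfold dilations and the balls $B(a,4h)$ for $a\in A_0$.

The set $K$ contains the closed $2h$-neighborhood of $K_0$. Each of its finitely many components has diameter at most

$$2(112L\delta+4Ch)\le232L\delta.$$

Let $\psi$ map each component of $K$ to one of its own points. Extend $\psi-\mathrm{id}$ to $\mathbb R^M$ by Tietze's theorem, and project its values onto the ball of radius $232L\delta$. This gives a continuous map $\psi$ that is constant on each component of $K$ and satisfies

$$|\psi(x)-x|\le232L\delta\le248\,CL\,e(\mathcal D)\qquad(x\in\mathbb R^M,\ \mathcal D\in U). \tag{8}$$

**The map $\psi$ removes the ambiguity.** Fix $\mathcal D\in U$. Adding a flow of length less than $h/16$ to $\sigma_0$ gives a flow $\sigma_1$ from $A_0$ to $\mathcal D$. For every optimal pair $(A,\sigma)$ for $\mathcal D$, we claim that

$$r\ge h\ \text{ and }\ (\sigma_1+\sigma)(B(v,r))\ge r/2\quad\Longrightarrow\quad B(v,r)\subseteq K_0. \tag{9}$$

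Indeed, the added flow contributes at most $1/16$ to the integral in Lemma 3. Hence

$$\int_r^{16\delta}\frac{\sigma_0(B(v,s))}{s^2}\,ds\ge\frac1{16}.$$

Since $\int_r^{16\delta}ds/s\le L$, some ball $B(v,s)$ with $s\ge r$ is heavy. This proves (9).

Apply Lemma 2 to $(A_0,\sigma_1)$ and $(A,\sigma)$. A point of $A$ whose matching ball has radius less than $h$ is within $2h$ of $A_0$. Every other point of $A$ lies in $K_0$ by (9). Thus every optimal summary of $\mathcal D$ lies in $K_0$.

Now take two optimal pairs $(A,\sigma)$ and $(A',\sigma')$ for $\mathcal D$, and any matching given by Lemma 2. Let $a,a'$ be matched within a ball of radius $r$.

- If $r<h$, the segment from $a$ to $a'$ lies within $2h$ of $K_0$, and hence in $K$.
- If $r\ge h$, one of $\sigma,\sigma'$ gives the ball measure at least $r/2$. By (9), the whole ball lies in $K_0$.

In both cases $a$ and $a'$ lie in the same component of $K$, so

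$$\psi(a)=\psi(a'). \tag{10}$$

The matching here was chosen without reference to $\mathcal D_0$.

**Global construction.** The sets $U$ form an open cover of the metric space $X_n\setminus X_C$. Choose a locally finite partition of unity $(t_\alpha)$ subordinate to this cover, with corresponding maps $\psi_\alpha$. For $\mathcal D\notin X_C$, define

$$\psi_{\mathcal D}=\sum_\alpha t_\alpha(\mathcal D)\,\psi_\alpha,\qquad Q\mathcal D=\{\psi_{\mathcal D}(a):a\in A\},$$

where $A$ is any optimal summary of $\mathcal D$. On $X_C$, let $Q$ be the identity.

For two choices $A,A'$, a single matching satisfies (10) for every $\alpha$ with $t_\alpha(\mathcal D)>0$. Hence $Q\mathcal D$ does not depend on the choice. By (8),

$$W(\mathcal D,Q\mathcal D)\le(1+248\,CL)\,e(\mathcal D)\le250\,CL\,e(\mathcal D).$$

This bound also gives continuity at every point of $X_C$.

Finally, let $\mathcal D_k\to\mathcal D\notin X_C$, with optimal summaries $A_k$. Every subsequence has a further subsequence along which $A_k$ converges to an optimal summary $A$ of $\mathcal D$. Along it, local finiteness gives $Q\mathcal D_k\to\psi_{\mathcal D}(A)=Q\mathcal D$. Thus $Q$ is continuous everywhere. ∎

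## References

[1] S. Wang, R. Morabito, S. Hosseinalipour, M. Chiang, and C. G. Brinton, "Device sampling and resource optimization for federated learning in cooperative edge networks," arXiv:2311.04350, 2023.

[2] Y. Rubner, C. Tomasi, and L. J. Guibas, "The earth mover's distance as a metric for image retrieval," *Int. J. Comput. Vis.*, 2000.

[3] G. Beugnot, A. Genevay, K. Greenewald, and J. Solomon, "Improving approximate optimal transport distances using quantization," in *Proc. UAI*, 2021.

[4] S. Durocher, "Geometric facility location under continuous motion," Ph.D. thesis, University of British Columbia, 2006.

[5] N. Dym, H. Lawrence, and J. W. Siegel, "Equivariant frames and the impossibility of continuous canonicalization," in *Proc. ICML*, 2024.

[6] L. V. Kovalev, "Lipschitz retraction of finite subsets of Hilbert spaces," *Bull. Aust. Math. Soc.*, 2016.

[7] L. V. Kovalev, "Lipschitz clustering in normed spaces and barycentric spaces," arXiv:2610.31555, 2026.

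[8] E. Akofor and L. V. Kovalev, "Growth rate of Lipschitz constants for retractions between finite subset spaces," *Studia Math.*, 2021.

[9] S. Smale, "On the topology of algorithms, I," *J. Complexity*, 1987.

[10] L. Guth, "Minimax problems related to cup powers and Steenrod squares," *Geom. Funct. Anal.*, 2009.

[11] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, 1995.

[12] E. Sandier, "Lower bounds for the energy of unit vector fields and applications," *J. Funct. Anal.*, 1998.

[13] R. L. Jerrard, "Lower bounds for generalized Ginzburg–Landau functionals," *SIAM J. Math. Anal.*, 1999.

[14] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.

[15] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

[16] G. E. Bredon, *Introduction to Compact Transformation Groups*. Academic Press, 1972.
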